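# Bounded independence and faster-than-exhaustive search for small hitting sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang, Wang and Xu have proposed that independence decides whether a hitting set problem needs exhaustive search. We prove a worst-case version of this proposal, with independence measured by VC-dimension. For every $d\ge1$ there is $\varepsilon>0$ such that, on $n$ elements and in VC-dimension at most $d$, a hitting set of size $k\le n^{2^{-d-3}}$ can be found, if one exists, in randomized time $\binom nk n^{-\varepsilon k+O_d(1)}$. The algorithm uses the recent faster algorithms for hypercliques as a black box. Assuming the $k$-Orthogonal Vectors conjecture, a hereditary class of set systems therefore admits such a saving if and only if its VC-dimension is bounded. The method extends to a general family of optimization problems. It covers maximum coverage in bounded VC-dimension and discrete $k$-means in fixed dimension with polynomially bounded integer coordinates, again for $k$ up to a small power of $n$.

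## 1 Introduction

The question of when a search through all candidates can be avoided is older than complexity theory. Gödel raised it in his 1956 letter to von Neumann, and the Soviet school studied it under the name *perebor* [1]. Many shortcuts have since been found for individual problems. It has been much harder to name a structural property that decides whether a shortcut exists.

Recently, self-referential instances have been constructed for constraint satisfaction [2], clique [3] and dominating set [4]. Building on this work, Zhou, Wang, Wang and Xu [5] proposed independence as the deciding property, with the hitting set problem as a test case. In their account, vertex cover escapes exhaustive search because its candidate solutions are correlated, while domination in random hypergraphs offers no such correlation. Their theorem limits the information carried by small induced subgraphs, and gives no time bound beyond reading the input. They also point out the difficulty of converting the strength of a correlation into the size of a search space.

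We carry out such a conversion. The independence of [5] is a probabilistic property of pairs of candidates. We use the deterministic property behind their example of coins in boxes: some elements are independent if the constraints realize every pattern on them. The largest number of independent elements is the VC-dimension.

A variant of that example shows the idea. There are $n$ boxes in a row, and each of polynomially many constraints marks some of them. We must open $k=\lceil\ln n\rceil$ boxes so that every constraint has a marked box open. Suppose that each constraint switches between marked and unmarked at most $\sqrt n$ times. Cut the row into blocks of $n^{1/10}$ boxes, and first choose the $k$ blocks in which to look. For almost every choice, each constraint is constant on all but a bounded number of the chosen blocks. What remains is a hyperclique problem.

This reduction has only lately become useful. In 2026, Alman, Li, Pant, Pratt and Williams [6] and Fischer [7] showed that hypercliques can be detected polynomially faster than by exhaustive search; see also [8]. Refutations of ETH and SETH were announced in the same year. These developments left the $k$-Orthogonal Vectors conjecture open, and with it the barrier $n^k$ for general hitting sets; see the account in [9].

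For bounded VC-dimension, Bringmann, Kozma, Moran and Narayanaswamy [10] proved that hitting set is in P in dimension one and W[1]-hard in dimension two. Fixed-parameter algorithms are known under stronger restrictions [11]. Fischer, Künnemann and Redzic [12] speed up maximum coverage on sparse instances by reducing the arity of the objective, and hypercliques are used in [13] for exponential-time geometric covering. We know of no earlier algorithm that saves a constant fraction of the exponent in every fixed VC-dimension. This paper gives one, for a range of $k$ that includes $k=\lceil\ln n\rceil$.

## 2 Two cases of the hitting set problem

A set system $(U,\Sigma)$ consists of $n$ elements and $m$ distinct subsets. The **hitting set problem** asks for a set of at most $k\le n$ elements that meets every member of $\Sigma$.

**Definition 2.1.** A set $X\subseteq U$ is **independent**, or shattered, if every subset of $X$ equals $F\cap X$ for some $F\in\Sigma$. The **VC-dimension** is the largest size of an independent set.

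A class of set systems is **hereditary** if it is closed under renaming elements, deleting sets, and restricting all sets to a subset of $U$.

### 2.1 Bounded VC-dimension: Correlated elements

A set *separates* two elements if it contains exactly one of them.

**Definition 2.2.** An ordering $u_1,\dots,u_n$ of $U$ is **$\gamma$-correlated** for $\Sigma$ if every $F\in\Sigma$ separates at most $n^{1-\gamma}$ of the pairs $u_i,u_{i+1}$.

Under such an ordering, replacing an element of a candidate by its successor rarely affects a given constraint. For vertex cover every ordering works, since each set separates at most four consecutive pairs. Bounded VC-dimension gives a suitable ordering even when the sets are large.

**Lemma 2.1** (Chazelle and Welzl [14]). *Fix $d\ge1$. If $(U,\Sigma)$ has VC-dimension at most $d$ and $n$ is large enough, then a $2^{-d-2}$-correlated ordering can be computed in polynomial time.*

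The Appendix recalls the proof with these constants. Such orderings have been used before to speed up algorithms, for example for graph diameter [15].

### 2.2 Unbounded VC-dimension: Independent elements

In the problem $k$-OV we are given $k$ lists of $N$ binary vectors. We ask for one vector from each list such that their coordinatewise product is zero. The **$k$-OV conjecture** says that for all $k\ge2$ and $\varepsilon>0$ there is $c$ such that no randomized algorithm solves $k$-OV in dimension $c\log N$ in time $O(N^{k-\varepsilon})$.

The following is the standard reduction, in the style of [16].

**Lemma 2.2.** *Assume the $k$-OV conjecture, and let $\mathcal C$ be hereditary with unbounded VC-dimension. For no fixed $k\ge2$ and $\varepsilon>0$ can hitting set on $\mathcal C$ be solved in time $n^{k-\varepsilon}m^{O(1)}$.*

*Proof.* Restricting to an independent set and deleting sets shows that $\mathcal C$ contains every set system. Let $U$ be the disjoint union of the $k$ lists. Take each list as a set. For each coordinate, also take the set of vectors that vanish there. The hitting sets of size $k$ are exactly the orthogonal tuples, while $n=kN$ and $m=O(\log N)$. ∎

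### 2.3 Main results

All our algorithms use the following result as a black box. It comes from recent preprints, and we state only the weak form that we need. Algorithms may be randomized with bounded error.

**Theorem 2.3** ([6, 7]). *For every $h\ge3$ there are $\ell>h$ and $\theta>0$ with the following property. In time $O(N^{\ell-\theta})$ one can decide whether an $h$-uniform hypergraph on $N$ vertices has $\ell$ vertices all of whose $h$-subsets are edges.*

Our first result is a dichotomy.

**Theorem 2.4.** *Let $\mathcal C$ be a hereditary class of set systems.*

1. *If $\mathcal C$ has VC-dimension at most $d$, where $d\ge1$, then hitting set on $\mathcal C$ with $k\le n^{2^{-d-3}}$ can be solved in time*
$$O\!\left(\binom nk\, n^{-\varepsilon k+a}\right),$$
*where $\varepsilon>0$ and $a$ depend only on $d$.*
2. *If $\mathcal C$ has unbounded VC-dimension and the $k$-OV conjecture holds, then time $n^{k-\varepsilon}m^{O(1)}$ is impossible for every fixed $k\ge2$ and $\varepsilon>0$.*

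Part 1 applies to every hereditary class except the class of all set systems. It saves a constant fraction of the exponent as soon as $k\ge2a/\varepsilon$.

The algorithm needs only the ordering, and it allows much more general constraints. A **test of order $r$** is a function $R:U^r\to\{0,1\}$. Fixing all arguments but one defines a subset of $U$, called a **slice** of $R$. For $x\in U^k$, let $R[x]$ be the array of bits $R(x_{i_1},\dots,x_{i_r})$, indexed by the $r$-tuples of distinct positions.

A **selection problem** $I$ consists of tests $R_1,\dots,R_m$, given by tables, and circuits $g_1,\dots,g_m$. Each $g_c$ maps arrays to $\{0,\dots,W\}$, where $W\ge1$, and is invariant under permutations of the $k$ positions. The task is to choose distinct $x_1,\dots,x_k$ minimizing
$$\Phi(x)=\sum_{c=1}^m g_c\big(R_c[x]\big).$$
We write $|I|$ for the input length. Hitting set is the case $r=1$ in which $g_c$ charges $1$ for the all-zero array and $0$ otherwise.

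**Theorem 2.5.** *Fix integers $r,C\ge1$ and reals $0<\delta<\gamma<1$. There are $\varepsilon>0$ and $a$ with the following property. Suppose that a selection problem of order $r$ has $m\le n^C$ and $k^r\le n^{\gamma-\delta}$, and is given with an ordering that is $\gamma$-correlated for all slices of its tests. Then it can be solved in time*
$$O\!\left(\binom nk\,n^{-\varepsilon k}\,(|I|W)^a\right).$$

**Corollary 2.6.** *Each problem below can be solved in time $\binom nk n^{-\varepsilon k+O(1)}$ for $k\le n^{c}$. The constants $c,\varepsilon>0$ depend on the dimension or the class.*

1. *Meeting as many sets as possible with $k$ elements (maximum coverage), in fixed VC-dimension.*
2. *Dominating set and connected dominating set, on a hereditary class of graphs that omits some bipartite graph, some co-bipartite graph and some split graph.*
3. *Discrete $k$-means in $\mathbb R^D$ for fixed $D$, with $n$ candidate centres, polynomially many clients and polynomially bounded integer coordinates.*

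For fixed $k$, it is enough that independence fail inside one solution. The rest of the instance may be arbitrary.

**Theorem 2.7.** *For every $d\ge1$ there are $\eta>0$, $a$ and a computable $f$ with the following property. Suppose that a set system has a hitting set of size $k$ containing no independent set of size $d+1$. Then a hitting set of size at most $k$ can be found in time $f(k)\,n^{(1-\eta)k}(nm)^a$.*

## 3 Proof of Theorem 2.5

We cut the ordering into short blocks and enumerate the blocks that contain the solution. Usually, after fixing fewer than half of the elements, every constraint depends on boundedly many of the others. The remaining choices of blocks are so rare that we can search them exhaustively.

If an algorithm makes $Q$ calls to Theorem 2.3, we repeat each call $O(\log Q)$ times and take the majority. This costs only a polynomial factor below, so we treat the calls as exact.

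### 3.1 Constraints of bounded arity

The first lemma is the split-and-list reduction of Williams [17], as extended in [18].

**Lemma 3.1.** *For every $h\ge3$ there is $\eta=\eta(h)\in(0,1)$ with the following property. Consider $k$ variables with domains of size at most $L$, and $M$ terms given by tables. Suppose that each term depends on at most $h$ variables and takes integer values in $[-W,W]$. Then their sum can be minimized in time $O\big(L^{(1-\eta)k}(kLMW)^{O_h(1)}\big)$.*

*Proof.* Take $\ell$ and $\theta$ from Theorem 2.3, with $\theta\le1$. Divide the variables into $\ell$ groups of size at most $\lceil k/\ell\rceil$. Each group has at most $N=L^{\lceil k/\ell\rceil}$ assignments. Allocate each term to one $h$-set $H$ of groups that contains its variables, and let $f_H$ be the sum of the terms allocated to $H$.

Enumerate the $(2MW+1)^{\binom\ell h}$ vectors $(w_H)$ of integers in $[-MW,MW]$. For each vector, build an $\ell$-partite hypergraph whose vertices are the assignments to single groups. Assignments to the groups of $H$ form an edge when $f_H$ equals $w_H$ on them.

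An $\ell$-hyperclique has one vertex in each part. It therefore exists exactly when some full assignment satisfies $f_H=w_H$ for all $H$. The least value of $\sum_H w_H$ over the successful vectors is the minimum.

Since $h\le\ell-\theta$, building and testing one hypergraph takes $N^{\ell-\theta}\le L^{(1-\theta/\ell)k+\ell}$ steps, up to polynomial factors. Put $\eta=\theta/\ell$. A minimizer is found with at most $kL$ further runs, by fixing the variables one at a time. ∎

### 3.2 Crowded choices of blocks are rare

We may assume that $n$ is large in terms of $r,C,\gamma,\delta$. Put
$$L=\lceil n^{\delta/(4r)}\rceil,\qquad B=\lceil n/L\rceil,\qquad t=\lceil 8rC/\delta\rceil,\qquad s=\lceil k/(2t)\rceil .$$
Cut the ordering into $B$ consecutive **blocks** of at most $L$ elements. Then $BL\le2n$ and $k\le B$.

A slice *splits* a block if it contains some but not all of its elements. It then separates two consecutive elements of that block. Hence each slice splits at most $n^{1-\gamma}$ blocks.

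Let $A=(A_1,\dots,A_k)$ be a sequence of blocks, with repetitions allowed. Position $i$ is **active for $c$** if $A_i$ is split by a slice of $R_c$ whose fixed arguments lie in $A_{j_1},\dots,A_{j_{r-1}}$, for some positions $j_1,\dots,j_{r-1}$ different from $i$. For $r=1$ this just says that the set $R_c$ splits $A_i$.

**Lemma 3.2.** *On $A_1\times\dots\times A_k$, the array $R_c[x]$ depends only on the coordinates that are active for $c$.*

*Proof.* Change one inactive coordinate $x_i$ within $A_i$. An entry of the array that involves position $i$ involves it once. That entry records whether $x_i$ belongs to a slice whose fixed arguments come from other positions. This slice does not split $A_i$, so the entry is unchanged. Now change the inactive coordinates one at a time. ∎

Call $A$ **crowded** if there are disjoint $t$-sets of positions $E_1,\dots,E_s$ and indices $c_1,\dots,c_s$ such that every position of $E_j$ is active for $c_j$. This property is invariant under permutations of $A$.

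**Lemma 3.3.** *At most $m\,(2B)^k\,n^{-\delta k/(16r)}$ sequences are crowded.*

*Proof.* Let $A$ be crowded and put $E=E_1\cup\dots\cup E_s$, so that $|E|\ge k/2$. For each $i\in E$ choose a *witness* of its activity, consisting of:

- the index $j$ with $i\in E_j$;
- the argument of $R_{c_j}$ that is left free;
- the $r-1$ positions that supply the other arguments.

There are at most $s\,r\,k^{r-1}\le rk^r$ possible witnesses for each $i$.

Form a graph on $E$ by joining $i$ to those positions of its witness that lie in $E$. A subgraph on $v$ vertices has at most $(r-1)v$ edges, so it has a vertex of degree at most $2r-2$. The graph is thus $(2r-1)$-colourable. A largest colour class $J$ has $|J|\ge k/(4r)$, and the witnesses of its members use only positions outside $J$.

Now fix $c_1,\dots,c_s$, such a set $J$, and such witnesses for its members. Choose $A$ uniformly among the $B^k$ sequences, and condition on the blocks at positions outside $J$. For $i\in J$, the witness allows at most $L^{r-1}$ slices. Together they split at most $L^{r-1}n^{1-\gamma}$ blocks. Since $B\ge n/L$, the witness is valid with probability at most $L^rn^{-\gamma}$. These events are conditionally independent for $i\in J$.

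For large $n$,
$$rk^r\cdot L^rn^{-\gamma}\le r2^r\,n^{-3\delta/4}\le n^{-\delta/2}.$$
Summing over the witnesses, the sets $J$ and the indices $c_j$ gives
$$\Pr(A\text{ is crowded})\le m^s\,2^k\,n^{-\delta k/(8r)}.$$
Finally, $m^s\le m\,n^{Ck/(2t)}\le m\,n^{\delta k/(16r)}$ by the choice of $t$. ∎

### 3.3 Proof of Theorem 2.5

Enumerate the multisets of $k$ blocks. Their number is
$$\binom{B+k-1}{k}\le\frac{(2B)^k}{k!}.$$
List each multiset as a sequence $A$, and compute the active positions from the tables.

Start with $E=\varnothing$. While some $c$ has at least $t$ active positions outside $E$, add $t$ of them to $E$. This takes polynomial time. At the end, every $c$ has fewer than $t$ active positions outside $E$.

**Case 1: $|E|\ge k/2$.** At least $s$ steps were made, so $A$ is crowded. Evaluate $\Phi$ on every $k$-subset of $U$ that has this multiset of blocks.

Each such subset has $k!$ orderings, and each ordering lies in the product of a crowded sequence. By Lemma 3.3, the total number of subsets examined in this case, over all multisets, is at most
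$$\frac{m\,(2B)^k\,n^{-\delta k/(16r)}\,L^k}{k!}\le m\,\frac{(4n)^k}{k!}\,n^{-\delta k/(16r)}. \tag{1}$$

**Case 2: $|E|<k/2$.** Enumerate the at most $L^{|E|}$ choices of $x_i\in A_i$ for $i\in E$. By Lemma 3.2, each term $g_c(R_c[x])$ now depends on fewer than $t$ of the remaining variables. Its table can be built with at most $L^t=n^{O(1)}$ evaluations.

For each pair $i\ne j$, add a term equal to $mW+1$ if $x_i=x_j$ and to $0$ otherwise. Minimize the sum by Lemma 3.1 with $h=t$, and write $\eta=\eta(t)$. If a completion with distinct entries exists, the minimizer is a best such completion. Otherwise we discard it.

Up to polynomial factors, one multiset costs
$$L^{|E|}\,L^{(1-\eta)(k-|E|)}\le L^{(1-\eta/2)k}.$$
All multisets together therefore cost at most
$$\frac{(2B)^k}{k!}\,L^{(1-\eta/2)k}\le\frac{(4n)^k}{k!}\,n^{-\eta\delta k/(8r)}. \tag{2}$$
This bound also pays for enumerating the multisets and computing the sets $E$.

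Every $k$-subset belongs to one multiset, and $\Phi$ does not depend on the order of its elements. So the best subset found is optimal.

Since $n^k/k!\le e^k\binom nk$, bounds (1) and (2) give total time
$$\binom nk\,(4e)^k\,n^{-\eta\delta k/(16r)}\,(|I|W)^{O(1)}.$$
Take $\varepsilon=\eta\delta/(32r)$. Then $4e\le n^\varepsilon$ for large $n$, and the theorem follows. ∎

## 4 Proofs of the remaining results

We use the Sauer–Shelah bound [19]: a system of VC-dimension at most $d$ on $n$ elements has at most $(n+1)^d$ sets.

### 4.1 Proofs of Theorem 2.4 and Corollary 2.6

*Proof of Theorem 2.4.* Part 2 is Lemma 2.2. For part 1, compute the ordering of Lemma 2.1. Then apply Theorem 2.5 with
$$r=W=1,\qquad C=2d,\qquad\gamma=2^{-d-2},\qquad\delta=\gamma/2.$$
A hitting set of size at most $k$ exists exactly when the minimum of $\Phi$ is zero. ∎

*Proof of Corollary 2.6.* The preceding proof minimizes the number of missed sets, which gives item 1.

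For item 2, a hereditary class of graphs whose closed neighbourhoods have unbounded VC-dimension contains all bipartite, all co-bipartite or all split graphs [20]. So Theorem 2.4 applies to dominating set.

For connected domination with $k\ge2$, use tests of order two. For each vertex $u$, the test $R_u(x,y)=\mathbf 1[x\in N[u]]$ charges $1$ if $u$ is undominated. The adjacency test charges $1$ if the chosen vertices induce a disconnected graph. The slices are $\varnothing$, $U$, and the open and closed neighbourhoods. They have polynomially many traces on every vertex set, hence bounded VC-dimension. Lemma 2.1 and Theorem 2.5 apply.

For item 3, let $\Delta$ be the largest squared distance between a client and a centre. The cost of a set $S$ of centres is
$$\sum_{p}\ \sum_{j=0}^{\Delta-1}\mathbf 1\big[\text{no }u\in S\text{ has }\|u-p\|^2\le j\big],$$
where $p$ runs over the clients. Merge the terms whose balls contain the same candidate centres. Balls in $\mathbb R^D$ have VC-dimension $D+1$, so at most $(n+1)^{D+1}$ tests remain, with polynomially bounded costs. Again Lemma 2.1 and Theorem 2.5 apply. ∎

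### 4.2 Proof of Theorem 2.7

We combine the polynomial proof of the Sauer–Shelah bound [21] with the squaring device of [22].

Let $v_1,\dots,v_k$ be the promised solution, and put
$$\mathcal P=\big\{(\mathbf 1[v_1\in F],\dots,\mathbf 1[v_k\in F]):F\in\Sigma\big\}\subseteq\{0,1\}^k\setminus\{0\}.$$
Then $\mathcal P$ shatters no $d+1$ coordinates. Consequently $\mathcal P_0=\mathcal P\cup\{0\}$ shatters no set $T$ of $d+2$ coordinates. Otherwise, for any $i\in T$, the vectors with $y_i=1$ would lie in $\mathcal P$ and shatter $T\setminus\{i\}$.

So each such $T$ has a missing pattern $\sigma$, and
$$\prod_{i\in T}(y_i-1+\sigma_i)=0\qquad\text{on }\mathcal P_0 .$$
This expresses $\prod_{i\in T}y_i$ as an integer combination of monomials of lower degree. Repeated substitution turns $\prod_{i=1}^k(1-y_i)$ into an integer polynomial $P$ of degree at most $d+1$, with $P(0)=1$ and $P=0$ on $\mathcal P$.

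The algorithm tries every family $\mathcal P\subseteq\{0,1\}^k\setminus\{0\}$ that shatters no $d+1$ coordinates. It computes $P$ and minimizes
$$\Psi(x)=\sum_{F\in\Sigma}P\big(\mathbf 1[x_1\in F],\dots,\mathbf 1[x_k\in F]\big)^2$$
over $x\in U^k$.

Expanding $P^2$ writes $\Psi$ as a sum of at most $2^k$ terms. Each depends on at most $2d+2$ variables, and its absolute value is at most $m$ times a computable function of $k$. Lemma 3.1 gives the stated time with $\eta=\eta(2d+2)$.

A set missed by $x$ contributes $P(0)^2=1$, so every zero of $\Psi$ is a hitting set. For the correct family, $\Psi(v_1,\dots,v_k)=0$. ∎

### 4.3 The role of the assumptions

The next proposition shows that Theorem 2.3 is needed, and that enlarging the range of $k$ would have consequences for satisfiability.

**Proposition 4.1.**

1. *Part 1 of Theorem 2.4 for $d=2h$ implies Theorem 2.3 for $h$.*
2. *Suppose that, for $r=1$, some $\gamma,\delta$ and every $C$, Theorem 2.5 holds in the larger range $k\le n^{\gamma+\delta}$. Then for every $C$ there is $\varepsilon>0$ such that satisfiability with $N$ variables and $N^C$ clauses of width $O(\log N)$ can be decided in time $2^{(1-\varepsilon+o(1))N}$.*

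*Proof.* (1) Given an $h$-uniform hypergraph on $V$, let $U=[\ell]\times V$, and take each part $\{i\}\times V$ as a set. For each $h$-set $H\subseteq[\ell]$ and each tuple $(a_i)_{i\in H}$ that does not list an edge, add the set
$$\{(i,v):i\in H,\ v\ne a_i\}.$$
The hitting sets of size $\ell$ correspond to the ordered $\ell$-hypercliques.

An independent set lies inside one of these sets, so it meets at most $h$ parts. Within a part, every set is either empty or omits at most one element. So an independent set has at most two elements in each part, and the VC-dimension is at most $2h$. Now take $\ell$ large.

(2) Choose $\gamma<\beta<\min(1,\gamma+\delta)$. Group the variables into $k=\lceil N/b\rceil$ groups of $b=\lceil\frac{1-\beta}{\beta}\log_2N\rceil$, adding dummy variables if needed. The elements are the $n=k2^b$ assignments to single groups. Take one set for each group, and for each clause the set of elements that satisfy it. Hitting sets of size $k$ are satisfying assignments.

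There are at most $n^{C+1}$ sets, each of size at most $n^{1-\beta+o(1)}$. So every ordering is $\gamma$-correlated for large $N$. Moreover,
$$k=n^{\beta+o(1)},\qquad \binom nk\le(e2^b)^k=2^{N+o(N)},\qquad n^{\varepsilon k}\ge2^{\varepsilon N}.$$
The assumed algorithm therefore has the claimed running time. ∎

We know of no satisfiability algorithm as in part 2. Clauses of logarithmic width are the setting of the self-referential formulas of [23].

## 5 Conclusions

For hereditary classes and small solutions, independence is the property that separates the two cases. Bounded VC-dimension gives a correlated ordering. The ordering reduces almost all of the search to constraints of bounded arity, where the hyperclique algorithms apply. Unbounded VC-dimension keeps the barrier $n^k$, provided the $k$-OV conjecture holds.

These are worst-case statements. They do not determine the complexity of the particular random hypergraphs in [5]. Two further questions remain: how the best saving depends on $d$, and whether bounded VC-dimension still helps when $k$ is proportional to $n$.

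## Appendix: The existence of correlated orderings

*Proof of Lemma 2.1.* The dual system has VC-dimension at most $D=2^{d+1}-1$ [24]. By the Sauer–Shelah bound, any $q$ sets divide $U$ into at most $(q+1)^D$ classes. Put $q=\lfloor n^{1/(2D)}\rfloor-2$ and $\rho=2\ln n/q$, so that $(q+1)^D<\sqrt n$.

Consider any distribution on $\Sigma$ and any $Y\subseteq U$ with $|Y|\ge\sqrt n$. Some pair in $Y$ is separated with probability at most $\rho$. Otherwise $q$ random sets would separate all pairs with probability at least $1-\binom n2e^{-\rho q}>0$, giving too many classes.

Start with $Y=U$ and weight one on every set. While $|Y|\ge\sqrt n$, take the pair in $Y$ whose separating sets have least total weight. Join it by an edge, double the weights of these sets, and delete one endpoint from $Y$.

Each step multiplies the total weight by at most $1+\rho$. A set that separates $j$ edges ends with weight $2^j$, so $j\le\log_2m+2\rho n$.

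The edges form a forest with fewer than $\sqrt n$ components. Complete it to a tree, and list $U$ in depth-first order. The tree paths between consecutive elements use each edge at most twice. Hence every set separates at most
$$2\big(\log_2m+2\rho n+\sqrt n\big)=O\big(n^{1-1/(2D)}\log n\big)$$
consecutive pairs. Since $1/(2D)>2^{-d-2}$, this is at most $n^{1-2^{-d-2}}$ for large $n$. ∎
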